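# Heimdall: The Exact Value of Per-Domain Feedback for Tail-Latency SLA Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A latency Service Level Agreement (SLA) for a 5G/6G slice often bounds a percentile: the end-to-end (E2E) latency across $D$ domains may exceed its target with probability at most $p$. An orchestrator that decomposes such an SLA online may have far fewer than $1/p$ measurements. We ask how much it gains from observing each domain rather than only the total, and we determine the answer for independent domains with at most one unit of jitter each. Over a horizon $p^{-b}$ with $b<1$, the minimax average violation of a no-regret orchestrator converges, as $p\to0$, to $\min\{D,\lfloor 1/b\rfloor\}$ with per-domain feedback and to $\lceil(1-b)D\rceil$ with E2E feedback, except at finitely many $b$. Both limits follow from one formula that covers every placement of measurement points, and one algorithm, *Heimdall*, attains it. In particular, measuring at every second domain boundary is as good as measuring at all of them, while the gap between per-domain and E2E learning times can be exponential.

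## 1 Introduction

A network slice crosses access, transport, and core domains, and its E2E requirement must be divided into domain-level targets. Cheng et al. [1] cast this task as online learning. Their algorithm, Odin, learns from each domain's feedback and experimentally outperforms Odin-E2E, a variant that sees only totals. Whether the additional feedback is fundamentally more useful is not analyzed there.

For the mean-latency constraint of [1], its benefit is limited. The information gain of a sum of kernels is at most the sum of their information gains, so applying [2] to the totals changes the guarantees only by factors polynomial in $D$. Percentile constraints behave differently.

**Tail-latency SLA decomposition:** Take $p=10^{-9}$ and $q=0.002$. In network A, each of three domains independently adds 1 ms with probability $q$. In network B, only the access domain adds 1 ms, with probability $3q/(1+2q)$. Network A needs a 3 ms margin, because $q^3>p$, whereas B needs only 1 ms.

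The total delay in B is distributed as the total in A conditioned on being at most 1 ms. E2E measurements of the two networks therefore differ about once in 80,000 packets. Per-domain measurements differ about once in 250. Both numbers are far below $1/p$, and we seek the general law behind them.

### 1.1 Challenges

**Unobserved violations:** The orchestrator must reject decompositions that may never have missed a deadline, without a parametric tail model. It cannot simply be cautious, since rejecting a cheap feasible decomposition causes linear regret.

**Structured lower bounds:** Even a total carries information about its unseen tail, because it is a sum of independent terms. A lower bound cannot modify that tail freely: both competing distributions must factor into domain latencies.

### 1.2 Contributions

**Matching upper and lower bounds:** We identify the critical time $T_k$ needed to bring the latency percentile within about $k$ jitter units of its target. The formula covers every placement of measurement points and all querying epochs (Theorems 5.5 and 5.8). With unit epochs and $0\le k<D$, it gives:

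| Latency feedback | Critical time $T_k$ |
|---|---|
| E2E total | $p^{-(1-k/D)}$ |
| Each domain | $p^{-1/(k+1)}$ |
| Disjoint pairs of domains | $p^{-1/(k+1)}$ |

Heimdall, named after the Norse watchman, attains all these exponents simultaneously and retains Odin's regret rate.

**Consequences for monitoring:** We obtain the exact limiting minimax violation. When $D$ grows with $1/p$, we obtain a separation between $\operatorname{polylog}(1/p)$ and nearly $1/p$ rounds. For three domains with unequal jitters, per-domain feedback improves the limit for some horizon exactly when the jitters satisfy the strict triangle inequality.

## 2 Background and Related Work

### 2.1 Rare-Event Estimation

Estimating a probability $p$ to constant relative accuracy by counting occurrences takes order $1/p$ samples; see [7]. Component data can do better. This is classical for redundant systems, whose failure probability is a product [8], and our per-domain exponent reflects the same effect. Huang, Lam, and Liu [9] study how much data on the summands is needed to estimate the tail of an i.i.d. sum, and find a dichotomy between light and heavy tails. We know of no earlier sharp exponents for observations of totals or partial sums.

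### 2.2 Related Work

**Online learning:** For linear losses, the gap between component and total feedback is polynomial in the number of components [6]. The closest algorithm to ours is SDCB [4], which uses stochastically dominant confidence bounds under component feedback. Its analysis gives additive probability errors of order $n^{-1/2}$, which resolve level $p$ only after about $p^{-2}$ samples. We adopt its principle with variance-sensitive bounds, in the spirit of the dominated empirical distribution of [5].

**SLA decomposition:** Odin [1] uses the optimistic constrained rule of [2], as we do. It also allows SLAs composed from scalar domain metrics, but an E2E percentile is not determined by domain percentiles. Kobayashi et al. [3] handle probabilistic SLAs by dividing both the deadline and the guarantee level among domains. Their guarantees concern revenue and resource budgets.

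**Tools:** Our upper bound uses Finner's extension of the Loomis–Whitney inequality [10]. Our lower bound builds on moment matching for Bernoulli sums [11] and the use of Chebyshev polynomials for that purpose [12]. Here the matched sums must also have very different supports.

## 3 System Design and Problem Formulation

### 3.1 Overview

Measurement points divide the $D$ domains into $G$ *segments*. Segment $j$ contains $d_j$ domains and reports only their total latency. Odin's latency feedback corresponds to $G=D$, and Odin-E2E's to $G=1$. Costs are reported per domain throughout, so only the latency feedback varies. Our lower bounds hold even when costs are known.

### 3.2 Problem Formulation

Domain $i$ receives a normalized target $x^i$ from a closed set $\mathcal X^i\subseteq[0,1]$ and incurs cost $g^i(x^i)$. Under random network condition $\omega^i$, a packet experiences latency $f^i(x^i,\omega^i)$. Let $S(x)=\sum_i f^i(x^i,\omega^i)$. Given $L$ and $p\in(0,1/4]$, the problem is

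$$\min_x\ \sum_{i=1}^D g^i(x^i)\quad\text{s.t.}\quad \mathbb P(S(x)>L)\le p. \tag{1}$$

**Assumption 3.1.** Problem (1) has an optimal solution $x_*$.

**Assumption 3.2.** Network conditions are independent across domains and i.i.d. across packets. For each target, a domain's latency lies in an unknown interval of length one, the *jitter bound*. Moreover, $|f^i(x,\omega)-f^i(x',\omega)|\le A|x-x'|^a$ for known $A>0$ and $a\in(0,1]$.

**Assumption 3.3.** Each $g^i$ has norm at most $B$ in the reproducing kernel Hilbert space of a continuous kernel bounded by one. It is observed once per round with independent $R_g$-sub-Gaussian noise.

**Remark 3.1.** Assumption 3.2 includes the additive model of [1] with bounded i.i.d. noise and a Matérn or squared exponential kernel. It also lets the noise distribution depend on the target.

### 3.3 Formulation for Online Learning

The orchestrator chooses $x_1,\dots,x_N$ and holds each for time $\tau^{\rm DM}$, so the horizon is $T=N\tau^{\rm DM}$. Fix a tolerance $\xi\in(0,1]$ and define

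$$Q(x)=\min\{u:\mathbb P(S(x)>u)\le(1+\xi)p\}.$$

The tolerance is there because probability $p$ cannot be distinguished from an arbitrarily close larger one. Regret and hard violation are

$$R(T)=\tau^{\rm DM}\sum_{t,i}\big(g^i(x_t^i)-g^i(x_*^i)\big),\qquad V(T)=\tau^{\rm DM}\sum_t\big(Q(x_t)-L\big)^+.$$

We also track $M(s)=\tau^{\rm DM}\,|\{t:Q(x_t)>L+s\}|$, the time spent with overshoot above $s$. Thus $V(T)=\int_0^\infty M(s)\,ds$.

**Sampling heterogeneity:** Segment $j$ has querying epoch $\tau^j$ and supplies $\tau^{\rm DM}/\tau^j$ measurements per round, a positive integer.

**Critical time:** For integer vectors $h$ with $0\le h_j\le d_j$, write $|h|=\sum_jh_j$ and $w(h)=\sum_jw_j(h_j)$, where

$$w_j(0)=0,\qquad w_j(r)=\frac{d_j}{d_j-r+1}\quad(1\le r\le d_j).$$

Set $T_D=0$ and, for $0\le k<D$,

$$T_k=\max_{|h|=k+1}\Big(p^{-1}\prod_j(\tau^j)^{w_j(h_j)}\Big)^{1/w(h)}. \tag{2}$$

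Informally, after $n$ samples, segment $j$ can still conceal $h_j$ units of delay that occur with probability about $n^{-w_j(h_j)}$. At time $T_k$, every way of concealing $k+1$ units has probability at most $p$.

## 4 Surrogate Models

### 4.1 Learning the Latency Tails

Fix a resolution $\theta>0$. Cover the target set of each segment by closed *cells*, within which each domain's latency varies by at most $\theta/(4D)$ for every network condition. The total number of cells can be taken to satisfy

$$K\le\sum_j\big\lceil(4AD/\theta)^{1/a}\big\rceil^{d_j}.$$

For finite target sets, we may use singleton cells and $\theta=0$.

Let $\delta\in(0,1)$, $n_{\max}=T/\min_j\tau^j$, and $\beta=\ln(4Kn_{\max}^2/\delta)$. Suppose cell $c$ holds $n$ measurements, of which a fraction $\widehat F(u)$ exceed $u$. Its surrogate latency $\underline Y_c$ is defined by

$$\mathbb P(\underline Y_c>u)=\Big[\Big(\sqrt{\widehat F(u)}-\sqrt{\beta/n}\Big)^+\Big]^2. \tag{3}$$

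The remaining mass, or all of it if $n=0$, is placed at $-\infty$. Probabilities involving surrogates always refer to independent draws with the data held fixed.

### 4.2 Learning the Costs

Let $\mu_t^i$ and $\sigma_t^i$ be the Gaussian process posterior mean and standard deviation for $g^i$ before round $t$, with regularizer one. Let $\gamma_N$ be the maximum of $\frac12\ln\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of $N$ targets, with repetitions allowed. Set $\beta^g=B+R_g\sqrt{2(\gamma_N+\ln(2D/\delta))}$.

## 5 Algorithm Design and Theoretical Analysis

### 5.1 Algorithm Overview

**Algorithm 1 (Heimdall).** In each round $t$:

1. Admit every tuple $(c_1,\dots,c_G)$, with one cell per segment, that satisfies
$$\mathbb P\Big(\sum_j\underline Y_{c_j}>L+\theta/2\Big)\le p.$$
2. Over admitted tuples and points $x\in c_1\times\dots\times c_G$, minimize $\sum_i(\mu_t^i(x^i)-\beta^g\sigma_t^i(x^i))$. If no tuple is admitted, choose arbitrarily.
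3. Apply the chosen $x_t$, store each segment's measurements in its chosen cell, and update the surrogates.

The algorithm does not use $k$, $\xi$, or the jitter bound.

**Computation and communication:** Testing a tuple requires a convolution of $G$ discrete distributions, and enumerating tuples can take time exponential in $D$. Segments send individual measurements rather than epoch averages.

### 5.2 Theoretical Analysis

We begin with the accuracy of the two surrogates.

**Lemma 5.1 (Tail concentration).** Let $\widehat F$ be the empirical tail of $n$ i.i.d. samples with tail function $F$. With probability at least $1-2ne^{-\beta}$,
$$\sup_u\Big|\sqrt{\widehat F(u)}-\sqrt{F(u)}\Big|\le\sqrt{\beta/n}.$$

*Proof.* By the quantile transform, $\widehat F(u)=\widehat U(F(u))$, where $\widehat U(v)$ is the fraction of $n$ independent uniform variables below $v$. Put $r=\sqrt{\beta/n}$.

If $\widehat U(v)=m/n$ and $\sqrt{m/n}>\sqrt v+r$, then $\widehat U(v_m)\ge m/n$ at $v_m=(\sqrt{m/n}-r)^2$. Chernoff's bound and $\mathrm{kl}(s,t)\ge(\sqrt s-\sqrt t)^2$ bound this probability by $e^{-\beta}$. Deviations in the other direction are handled at $(\sqrt{m/n}+r)^2$. Each direction involves at most $n$ values of $m$. ∎

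**Lemma 5.2 (Cost concentration [13, 14]).** With probability at least $1-\delta/2$, we have $|g^i(x)-\mu_t^i(x)|\le\beta^g\sigma_t^i(x)$ for all $i$, $x$, and $t\le N$. Also, $\sum_t\sigma_t^i(x_t^i)\le2\sqrt{N\gamma_N}$.

The next lemma limits the part of a segment's tail that has not been observed.

**Lemma 5.3 (Extrapolation).** Let $Z$ be a sum of $d$ independent variables, each confined to an interval of length one. For every real $u$ and integer $1\le h\le d$,
$$\mathbb P(Z>u+h-1)\le\mathbb P(Z>u)^{d/(d-h+1)}.$$
If $\mathbb P(Z>u)<1$, then $Z\le u+d$ almost surely.

*Proof.* Translate the summands into $[0,1]$, and translate $u$ accordingly. Put $r=d-h+1$. For $s=1,\dots,d$, let $E_s$ be the event that the $r$ cyclically consecutive summands starting at $s$ total more than $u$. The omitted summands total between $0$ and $h-1$, so
$$\{Z>u+h-1\}\subseteq E_s\subseteq\{Z>u\}.$$
Finner's inequality [10] states that if each of a family of independent variables affects at most $r$ of the events $E_s$, then $\mathbb P(\bigcap_sE_s)\le\prod_s\mathbb P(E_s)^{1/r}$. This proves the first claim. For the second, $\mathbb P(Z>u)<1$ implies $u\ge0$, while $Z\le d$. ∎

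We now combine the segments. Define $t_k=432D^3\xi^{-3}\beta\max\{T_k,\tau^{\rm DM}\}$.

**Lemma 5.4 (Composition).** Let $Z_1,\dots,Z_G$ be independent sums as in Lemma 5.3, where $Z_j$ has $d_j$ summands. Let $0\le k\le D$ and $n_j\tau^j\ge t_k$ for all $j$. Suppose independent variables $\underline Z_j$ satisfy
$$\sqrt{\mathbb P(\underline Z_j>u)}\ge\sqrt{\mathbb P(Z_j>u)}-2\sqrt{\beta/n_j}\quad\text{for all }u. \tag{4}$$
Then, for every $s$,
$$\mathbb P\Big(\sum_jZ_j>s+k\Big)\le\Big(1+\frac\xi2\Big)\mathbb P\Big(\sum_j\underline Z_j>s\Big)+\frac{\xi p}2.$$

*Proof.* Put $\zeta=\xi/(3D)$ and $\eta_j=16\beta/(\zeta^2n_j)$. The sample-size condition gives
$$\eta_j\le\frac{\zeta\tau^j}{\max\{T_k,\tau^{\rm DM}\}}<1. \tag{5}$$
Let $u_j=\min\{u:\mathbb P(Z_j>u)\le\eta_j\}$, and split $Z_j=\min\{Z_j,u_j\}+(Z_j-u_j)^+$.

For $u<u_j$ we have $\mathbb P(Z_j>u)>\eta_j$. Since $2\sqrt{\beta/n_j}=\zeta\sqrt{\eta_j}/2$ and $(1-\zeta/2)^2\ge1-\zeta$, inequality (4) yields
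$$\mathbb P(\min\{Z_j,u_j\}>u)\le(1-\zeta)^{-1}\mathbb P(\underline Z_j>u).$$
This also holds for $u\ge u_j$, where the left side vanishes. Replace the truncated variables by the $\underline Z_j$ one at a time, conditioning on the others. As $(1-\zeta)^{-G}\le(1-\xi/3)^{-1}\le1+\xi/2$, we obtain, for every $z\ge0$,
$$\mathbb P\Big(\sum_jZ_j>s+z\Big)\le\Big(1+\frac\xi2\Big)\mathbb P\Big(\sum_j\underline Z_j>s\Big)+\mathbb P\Big(\sum_j(Z_j-u_j)^+>z\Big). \tag{6}$$

Let $H_j=\lceil(Z_j-u_j)^+\rceil$. Lemma 5.3 gives $H_j\le d_j$ and $\mathbb P(H_j\ge r)\le\eta_j^{w_j(r)}$. Take $z=k$. If $k=D$, the last term of (6) is zero. Otherwise, its event implies $H\ge h$ coordinatewise for some $h$ with $|h|=k+1$.

By (2), every such $h$ satisfies $\prod_j(\tau^j/T_k)^{w_j(h_j)}\le p$. Using independence, (5), and $w_j(r)\ge1$ for $r\ge1$, we bound the last term by
$$\sum_{|h|=k+1}\prod_j\eta_j^{w_j(h_j)}\le p\sum_{h\ne0}\zeta^{|\{j:h_j>0\}|}=p\Big(\prod_j(1+d_j\zeta)-1\Big)\le p(e^{\xi/3}-1)\le\frac{\xi p}2.\qquad∎$$

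**Theorem 5.5 (Main guarantee).** With probability at least $1-\delta$, Heimdall satisfies
$$R(T)\le4\tau^{\rm DM}D\beta^g\sqrt{N\gamma_N}$$
and, simultaneously for all $k=0,\dots,D$,
$$M(k+\theta)\le433\,KD^3\xi^{-3}\beta\max\{T_k,\tau^{\rm DM}\}.$$

**Remark 5.1.** The second bound grows only logarithmically with $T$. Smoothness affects $K$ but not the exponent of $p$.

**Remark 5.2.** With per-domain feedback, $T_k$ equals $p^{-1/(k+1)}$ times the geometric mean of the $k+1$ longest querying epochs. A single slowly reporting domain therefore affects $T_k$ only through a $(k+1)$-th root.

*Proof of Theorem 5.5.* Write $\preceq$ for stochastic order, which is preserved by independent sums. In each cell $c$ of segment $j$, fix a reference point, and let $Z_c$ be the segment's latency there.

Every measurement stored in $c$ is within $\rho_j=\theta d_j/(4D)$ of the value that $Z_c$ takes under the same network conditions. These reference values are i.i.d., since the process can be generated by giving each cell its own i.i.d. sequence of conditions. Let $\underline Z_c$ be the surrogate (3) built from them. Then
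$$\underline Z_c-\rho_j\preceq\underline Y_c\preceq\underline Z_c+\rho_j,\qquad\sum_j\rho_j=\theta/4.$$
Apply Lemma 5.1 to every cell and every $n\le n_{\max}$. With probability at least $1-\delta/2$, both $\underline Z_c\preceq Z_c$ and (4) always hold. We work on this event and that of Lemma 5.2.

*Regret.* A tuple containing $x_*$ satisfies
$$\sum_j\underline Y_{c_j}\preceq\sum_jZ_{c_j}+\theta/4\preceq S(x_*)+\theta/2,$$
so it is always admitted. Step 2 and Lemma 5.2 then give
$$\sum_i\big(g^i(x_t^i)-g^i(x_*^i)\big)\le2\beta^g\sum_i\sigma_t^i(x_t^i).$$
Summing over $t$ proves the regret bound.

*Violation.* Consider a round in which every chosen cell has already been used for time at least $t_k$. Admission implies $\mathbb P(\sum_j\underline Z_{c_j}>L+3\theta/4)\le p$. By Lemma 5.4,
$$\mathbb P\big(S(x_t)>L+k+\theta\big)\le\mathbb P\Big(\sum_jZ_{c_j}>L+k+3\theta/4\Big)\le(1+\xi)p.$$
This round contributes nothing to $M(k+\theta)$. Charge every other round to a chosen cell that has been used for less than $t_k$. Each cell is charged at most $t_k+\tau^{\rm DM}$ time, and $\beta\ge1$ completes the proof. ∎

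### 5.3 Matching Lower Bound

From here on, assume that $\{0,1\}\subseteq\mathcal X^1$, that $A\ge D$, and that the cost class contains $x\mapsto1-x$. We first show that a segment can conceal as much as Lemma 5.3 permits.

**Lemma 5.6 (Indistinguishable segments).** For integers $1\le h\le d$ and $q\in(0,1]$, there are sums $Z^0,Z^1$, each of $d$ independent Bernoulli variables, such that
$$Z^0\le d-h,\qquad\mathbb P(Z^1=d)\ge\Big(\frac q{16d^3}\Big)^d,\qquad\mathrm{TV}(Z^0,Z^1)\le(dq)^{d-h+1}.$$

*Proof.* Put $m=d-h$ and $\epsilon=1/(8d^3)$. If $m=0$, set $P=\widetilde P=1$. Otherwise, let $P$ be the monic Chebyshev polynomial of degree $m$ on $[0,1]$. Its supremum norm is $2^{1-2m}$, attained with alternating signs at $m+1$ points, including $0$.

On polynomials of degree at most $m$, define $(\mathsf Sv)(y)=(v(y)-v(0))/y$. The mean value theorem and Markov's polynomial inequality give $\|\mathsf Sv\|\le\|v'\|\le2m^2\|v\|$. Hence $\|\epsilon\mathsf S\|\le1/(4d)$, and $\widetilde P=(I-\epsilon\mathsf S)^{-h}P$ satisfies
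$$\|\widetilde P-P\|\le\Big[\Big(1-\frac1{4d}\Big)^{-h}-1\Big]\|P\|\le\frac{\|P\|}3.$$
Because $\mathsf S$ lowers degree, $\widetilde P$ is monic of degree $m$. It inherits the sign changes of $P$, so it has $m$ roots in $(0,1)$. Their product is $|\widetilde P(0)|\ge4^{-m}$.

Let $a_1^0,\dots,a_d^0$ be the roots of $P$ together with $h$ zeros. Let $a_1^1,\dots,a_d^1$ be the roots of $\widetilde P$ together with $h$ copies of $\epsilon$. Then $\prod_ia_i^1\ge\epsilon^d$.

Under the reversal $v\mapsto z^mv(1/z)$, the operator $\mathsf S$ becomes multiplication by $z$ modulo $z^{m+1}$. The identity $(I-\epsilon\mathsf S)^h\widetilde P=P$ therefore reads
$$\prod_i(1-a_i^1z)\equiv\prod_i(1-a_i^0z)\pmod{z^{m+1}}. \tag{7}$$

For $e\in\{0,1\}$, give the summands of $Z^e$ odds $qa_i^e$. Its generating function is proportional to $\prod_i(1+qa_i^ez)$. Thus $Z^0\le m$, and by (7) its law is exactly that of $Z^1$ conditioned on $Z^1\le m$. Consequently,
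$$\mathrm{TV}(Z^0,Z^1)=\mathbb P(Z^1>m)\le\binom d{m+1}q^{m+1}\le(dq)^{m+1}.$$
Finally, $\mathbb P(Z^1=d)\ge\prod_i(qa_i^1/2)\ge(q\epsilon/2)^d$. ∎

**Lemma 5.7 (Reduction).** Let $0<\Delta\le A$. Consider two models of domain noise, each independent across domains, independent of the targets, and within the jitter bounds. Suppose that:

- in model 0, the total noise is at most $L-\Delta$;
- in model 1, it is at most $L$ and equals $L$ with probability greater than $2p$;
- the joint laws of all segment noises measured by time $T$ are within total variation $\alpha$.

Then there are two feasible instances on which every algorithm satisfies
$$\frac{\mathbb E_0R(T)}T+\frac{\mathbb E_1V(T)}{\Delta T}\ge1-\alpha.$$

*Proof.* Let each latency equal its noise, with $\Delta x^1$ added in domain 1. Set $g^1(x)=1-x$ and all other costs to zero, observed without noise.

In instance 0 every decomposition is feasible, and the instantaneous regret is $1-x_t^1$. In instance 1 the choice $x^1=0$ is feasible, and $Q(x)-L=\Delta x^1$. Let $\bar x\in[0,1]$ be the average of the $x_t^1$. The left side equals $1-\mathbb E_0\bar x+\mathbb E_1\bar x$. In both instances, $\bar x$ is the same function of the measured noises and the algorithm's random seed, so its expectations differ by at most $\alpha$. ∎

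**Theorem 5.8 (Lower bound).** Let $C_D=(48D^4)^D$. For every segmentation, all querying epochs, and $0\le k<D$, there are two feasible instances with a common target $L$ on which every algorithm satisfies
$$\frac{\mathbb E_0R(T)}T+\frac{\mathbb E_1V(T)}{(k+1)T}\ge1-C_D\frac T{T_k}.$$

**Remark 5.3.** Well before $T_k$, small regret forces an average overshoot of nearly $k+1$. Well after $T_k$, Heimdall's overshoot rarely exceeds $k+\theta$.

*Proof of Theorem 5.8.* We may assume $C_DT<T_k$, since otherwise the claim is trivial. Let $h$ attain the maximum in (2). Segments with $h_j=0$ get no noise. In every other segment, put $r_j=d_j-h_j+1$ and apply Lemma 5.6 with
$$q_j=48D^3(\tau^j/T_k)^{1/r_j}.$$
Here $q_j\le1$, because $q_j^{r_j}\le C_DT/T_k$.

Let $L=\sum_{j:h_j>0}d_j$. The total noise in model 0 is at most $L-(k+1)$. In model 1 it attains its maximum $L$ with probability at least
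$$\prod_{j:h_j>0}3^{d_j}(\tau^j/T_k)^{w_j(h_j)}\ge3p.$$
Segment $j$ supplies $T/\tau^j$ measurements, so the total variation is at most
$$\sum_{j:h_j>0}\frac T{\tau^j}(d_jq_j)^{r_j}\le\frac T{T_k}\sum_{j:h_j>0}(48D^4)^{r_j}\le C_D\frac T{T_k},$$
using $r_j\ge1$ and $\sum r_j\le D$. Apply Lemma 5.7 with $\Delta=k+1$. ∎

## 6 Evaluation of Monitoring Architectures

Our comparisons are analytical. All epochs in this section equal one.

### 6.1 Exact Minimax Violation

Fix $\xi$ and the instance class, and assume $\gamma_N=o(\sqrt N)$. Let $T=\lceil p^{-b}\rceil$ with $b>0$, and let $p\to0$. An algorithm is *no-regret* if its worst-case expected regret is at most $o(T)$.

We say that the *minimax violation* is $\kappa$ if some no-regret algorithm has worst-case $\mathbb EV(T)/T\le\kappa+o(1)$, and every no-regret algorithm has worst-case $\mathbb EV(T)/T\ge\kappa-o(1)$.

**Corollary 6.1.** If $1/b$ is not one of the finitely many values $w(h)$, the minimax violation is
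$$\kappa(b)=\max\{|h|:w(h)<1/b\}.$$
For $b<1$, this equals $\min\{D,\lfloor1/b\rfloor\}$ with per-domain feedback and $\lceil(1-b)D\rceil$ with E2E feedback. A segmentation matches per-domain feedback at all nonexceptional $b$ if and only if each segment has at most two domains.

*Proof.* Write $\kappa=\kappa(b)$. By (2), $\max\{T_\kappa,1\}\le T^{1-c}$ for some $c>0$. Run Heimdall with $\theta=\delta=1/\ln(1/p)$, so that $K$ and $\beta$ are polylogarithmic in $T$. With probability at least $1-\delta$, Theorem 5.5 gives $R(T)\le o(T)$ and $M(\kappa+\theta)=o(T)$. Instantaneous regret is always at most $2DB$, and comparison with $x_*$ bounds every overshoot by $DA$. The upper bound follows.

If $\kappa\ge1$, then $T/T_{\kappa-1}\to0$, and Theorem 5.8 gives the lower bound.

When every $d_j\le2$, we have $w(h)=|h|$. For a single segment, $w(h)=D/(D-h+1)$ when $h\ge1$. These give the two formulas. Finally, a segment with $d_j\ge3$ has $w_j(2)<2$, so $\kappa(b)\ge2$ for $b$ slightly above $1/2$, where the per-domain value is one. ∎

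### 6.2 Long Paths

**Corollary 6.2 (Exponential separation).** Fix $\varepsilon\in(0,1/2)$. Put $\ell=\ln(1/p)$, $D=\lfloor\varepsilon\ell/(5\ln\ell)\rfloor$, and $k=\lfloor\varepsilon D\rfloor$. Let every target set be $\{0,1\}$, and let $T=o(p^{-(1-2\varepsilon)})$.

With per-domain feedback, Heimdall has $M(k)\le\operatorname{polylog}(1/p)$ with probability at least $1-p$. With E2E feedback, every no-regret algorithm has $\mathbb EM(k)\ge(1-o(1))T$ on some instance.

*Proof.* For per-domain feedback, take $\theta=0$ and $\delta=p$. Then $K=2D$, $\beta=O(\ell)$, and $T_k\le e^{\ell/(\varepsilon D)}=\ell^{5/\varepsilon^2+o(1)}$. Apply Theorem 5.5.

For E2E feedback and small $p$, we have $C_D\le\ell^{5D}\le p^{-\varepsilon}$ and $T_k\ge p^{-(1-\varepsilon)}$. Apply Theorem 5.8, noting that $V(T)=(k+1)M(k)$ on its instance 1. ∎

### 6.3 Three Domains with Unequal Jitter

Access, transport, and core need not be equally volatile. Replace the unit jitter bounds by $J_1\ge J_2\ge J_3>0$, normalized so that $J_1\le1$.

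**Theorem 6.3.** For $D=3$, the minimax violation is as follows.

| Range of $b$ | Per-domain feedback | E2E feedback |
|---|---|---|
| $(0,1/3)$ | $J_1+J_2+J_3$ | $J_1+J_2+J_3$ |
| $(1/3,1/2)$ | $J_1+J_2$ | $J_1+J_2$ |
| $(1/2,2/3)$ | $J_1$ | $\max\{J_1,J_2+J_3\}$ |
| $(2/3,1)$ | $J_1$ | $J_1$ |

In particular, the columns differ exactly when $J_1<J_2+J_3$.

*Proof. Upper bounds.* Tune Heimdall as in Corollary 6.1, choose $b'<b$ in the same interval, and put $\eta=p^{b'}$. In all but $o(T)$ rounds, the chosen cells have $\eta_j\le\eta$. By the proof of Theorem 5.5, it suffices to show that the last term of (6) is $o(p)$ when $z$ is the table entry. It is zero for $z=J_1+J_2+J_3$.

With per-domain feedback, an excess above $J_1+\dots+J_r$ requires $r+1$ domains to exceed their thresholds $u_j$. This has probability at most $3\eta^{r+1}$.

With E2E feedback, translate the summands so that $Y^i\in[0,J_i]$. Their total $Z$ and its threshold $u$ satisfy $\mathbb P(Z>u)\le\eta$, so every partial sum also exceeds $u$ with probability at most $\eta$.

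- If $Z>u+J_1+J_2$, each $Y^i$ exceeds $u$. This has probability at most $\eta^3$.
- If $Z>u+\max\{J_1,J_2+J_3\}$, both $Y^1$ and $Y^2+Y^3$ exceed $u$. This has probability at most $\eta^2$.
- If $Z>u+J_1$, all three pairwise sums exceed $u$. By Finner's inequality, this has probability at most $\eta^{3/2}$.

Each bound is $o(p)$ in the corresponding row.

*Lower bounds.* We use Lemma 5.7. For an integer $r\le3$ with $r<1/b$, let model 0 be noiseless. In model 1, each domain $i\le r$ independently adds $J_i$ with probability $q=(3p)^{1/r}$. Then $\Delta=J_1+\dots+J_r$ and $\alpha\le3qT\to0$ under either form of feedback.

For E2E feedback and $b<2/3$, use this model 1 with $r=3$. In model 0, only domain 1 has noise. Its law is that of model 1's total, conditioned on at most one domain being delayed, and it is supported in $[0,J_1]$. Thus $\Delta=J_2+J_3$ and $\alpha\le3q^2T\to0$. ∎

## 7 Conclusion

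We determined how the placement of measurement points governs the learning of a percentile SLA. At a horizon $p^{-b}$ with $b<1$, the unavoidable violation grows linearly with the number of domains under E2E feedback, but stays bounded under per-domain feedback. Segments of two domains already provide the full benefit.

The exponents and limiting violations are exact, but we do not claim that the factors depending on $D$, $K$, and $\xi$ are tight. The analysis requires independent domains and bounded jitter. Unbounded noise, and unequal jitters on paths of four or more domains, remain open.
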